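\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Fbar}{\overline F}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rmd}{{\rm d}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathcal I}
\newcommand{\DD}{\mathcal D}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}

\begin{document}
\title{Extreme Censored Lifetimes and Tests for the Presence of Immunes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual test for cured individuals in censored survival data refers the deviance of a parametric mixture model to a 50--50 mixture of $\chi^2_1$ and a mass at zero. Its theory assumes finite Fisher information, which fails under light censoring. We treat an arbitrary censoring distribution. When the ratio of the censoring hazard to the lifetime hazard tends to $\kappa\in(0,1)$, the largest censored lifetimes determine the likelihood ratio. We find the limit law of the deviance, and prove that a Bayesian bootstrap $p$-value has a Beta$(1,\kappa)$ limit. This gives an asymptotically exact test with the optimal detection rate. We also give necessary and sufficient conditions for the $p$-value to converge and for the 50--50 law to hold. Under every censoring distribution the $p$-value is asymptotically valid, whereas the worst asymptotic size of the nominal 5\% deviance test is 10.0\%.
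\end{abstract}

\section{Introduction}\label{intro}

A Kaplan--Meier plot which levels off below 1 suggests that part of the population is cured, or immune. A level stretch can also arise by chance when nobody is cured, so a test is needed. With this aim, Maller and Resnick \cite{MR} found the limit laws of the largest censored and uncensored lifetimes in a population without immunes. Their answers depend on one number, the limit $\kappa$ of the ratio of the censoring hazard to the lifetime hazard. In particular, the number of censored lifetimes beyond the largest uncensored one has the geometric limit
\begin{equation}\label{geo}
P[N=j]=\frac1{1+\kappa}\Bigl(\frac{\kappa}{1+\kappa}\Bigr)^j,\quad j=0,1,\dots.
\end{equation}
They deferred the statistical questions. Here we determine how these extremes enter the likelihood, and we obtain tests for immunes in parametric lifetime models which are asymptotically valid whatever the censoring distribution.

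\subsection{The Data Model}

The lifetimes $T_i^*$ are i.i.d.\ with cdf $pF_\beta$, where $F_\beta$ is a proper cdf with density $f_\beta$, and $\eps=1-p$ is the cured proportion. The censoring times $U_i$ are i.i.d., independent of the lifetimes, with an unknown proper cdf $G$ on $(0,\infty)$. We see $T_i=\min(T_i^*,U_i)$ and $\delta_i=1_{[T_i^*\le U_i]}$, $1\le i\le n$, and wish to test $H_0:p=1$. The true value $\beta_0$ is unknown, and we write $F=F_{\beta_0}$ and $\Fbar=1-F$. Put
\[
l_i(\beta)=\delta_i\log f_\beta(T_i)+(1-\delta_i)\log\Fbar_\beta(T_i),\qquad
Z_i(\beta)=\frac{1-\delta_i}{\Fbar_\beta(T_i)}.
\]
The log-likelihood is $\ell_n(\beta,\eps)=\sum l_i(\beta)+\sum\log(1-\eps+\eps Z_i(\beta))$.

We study two statistics. The first is the {\it deviance}
\[
D_n=2\Bigl(\max_{\beta,\,0\le\eps\le1}\ell_n(\beta,\eps)-\max_\beta\ell_n(\beta,0)\Bigr).
\]
For the second, let $\hat\beta$ maximise $\ell_n(\beta,0)$. Regress the scores for cure, $Z_i(\hat\beta)-1$, on the scores $\nabla l_i(\hat\beta)$ by least squares without an intercept, and call the residuals $R_i$. Let $E_0,E_1,\dots$ be i.i.d.\ unit exponentials independent of the data, and let $P^*$ denote probability over these alone. Set
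\[
K_n=P^*\Bigl[\sum_{i=1}^nE_iR_i\le0\Bigr].
\]
This is the Bayesian bootstrap \cite{Rubin} probability that the mean score for cure is not positive. Small values are evidence of cure.

Standard practice refers $D_n$ to the {\it 50--50 law}, the equal mixture of $\chi_1^2$ and a mass at 0 \cite{ZM,MZ,VMZ}. The supporting theory needs the information integral $\int\rmd G/\Fbar$ to be finite. With exponential lifetimes and exponential censoring, this integral is infinite unless more than half the population is censored. We therefore use the {\it truncated information}
\[
\II(z)=\int_0^\infty\min\bigl(z,1/\Fbar(u)\bigr)\,G(\rmd u).
\]

\noindent{\bf Condition B.} For some $\gamma\in[0,1]$, $\II$ is regularly varying at infinity with index $1-\gamma$.

\medskip\noindent The balance condition of \cite{MR} implies Condition B with $\gamma=\min(\kappa,1)$, and finite information implies it with $\gamma=1$. For $x>0$ define $\mu(x)\in(0,1)$ by
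\begin{equation}\label{mu}
\mu(x)e^{1-\mu(x)}=e^{-x/2}.
\end{equation}

\begin{theorem}\label{main}
Suppose $p=1$ and the lifetime family is regular (Condition R below, which does not involve $G$). Let $n\to\infty$.
\begin{enumerate}
\item Under Condition B, $K_n\Rightarrow K$, where
\begin{equation}\label{beta}
P[K\le a]=1-(1-a)^\gamma,\quad 0\le a<1.
\end{equation}
\item Under Condition B, $D_n\Rightarrow D$. If $\gamma=0$ then $D=0$, and if $\gamma=1$ then $D$ has the 50--50 law. If $0<\gamma<1$ then
\begin{equation}\label{mgf}
\EE e^{sD/2}=\frac{s}{(1+\gamma)\zeta(s)},\quad 0<s<1,
\end{equation}
where $\zeta(s)$ is the unique positive zero of Kummer's function $z\mapsto{}_1F_1(-1-\gamma;-s;-z)$. In this case $D$ is distributed as a sum of $N$ positive i.i.d.\ variables, where $N$ is independent of them and has the law \eqref{geo} with $\kappa=\gamma$.
\item For every $G$ and $0<a<1$, $\ \limsup P[K_n\le a]\le a$.
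\item For every $G$ and $x>0$,
\begin{equation}\label{worst}
\limsup P[D_n\ge x]\le1-e^{-\mu(x)}.
\end{equation}
There is a $G$ for which equality holds at every $x>0$.
\end{enumerate}
\end{theorem}

By Part 1, $1-(1-K_n)^{\hat\gamma}$ is an asymptotically uniform $p$-value whenever $\hat\gamma$ is consistent for $\gamma>0$. No norming constants or tables are needed. Part 3 says that $K_n$ itself may be used when nothing is known about the censoring. By Part 4, the usual 5\% critical value $2.71$ for the deviance can give size $10.0\%$. The smallest critical value which is safe for all $G$ is $4.043$, to three decimals.

Section \ref{prelim} states a reduction to known $\beta$ and two exact laws for a Poisson process. Section \ref{conv} gives converses and power, and Section \ref{appl} has examples and related work. The proofs occupy Sections \ref{pf2}--\ref{pf3}.

\section{Notation and Preliminary Results}\label{prelim}

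We assume the following throughout.

\medskip\noindent{\bf Condition R.} The parameter set $\Theta\subset\R^d$ is compact and convex, with $\beta_0$ in its interior. The densities are positive on $(0,\infty)$, the functions $\log f_\beta(t)$ and $\log\Fbar_\beta(t)$ are twice continuously differentiable in $\beta$, and $\int_u^\infty f_\beta(t)\rmd t$, $u\ge0$, may be differentiated twice under the integral. Further:
\begin{enumerate}
\item[(i)] There is a function $M$ with $\int M^2\rmd F<\infty$ such that, for $\beta\in\Theta$ and $0<u\le t$, the gradients of $\log f_\beta(t)$ and $\log\Fbar_\beta(u)$ are bounded by $M(t)$, and their Hessians by $M(t)^2$.
\item[(ii)] On no interval $(0,t)$ is $pf_\beta=f_{\beta_0}$ a.e.\ with $(p,\beta)\ne(1,\beta_0)$, or is $a^{\sf T}\nabla\log f_{\beta_0}$ a.e.\ constant with $a\ne0$.
\end{enumerate}

Probabilities are computed under $H_0$ unless stated otherwise. Write $Z_i=Z_i(\beta_0)$, $Y_i=Z_i-1$, $V=1/\Fbar(U_1)$ and $Q(z)=P[V>z]$. Given $U_1$, the variable $Z_1$ equals $V$ with probability $1/V$ and is otherwise 0. Hence
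\begin{equation}\label{bias}
\EE[Z_1h(Z_1)]=\EE h(V)\quad\text{for }h\ge0.
\end{equation}
In particular $\EE Y_1=0$ and $\EE Z_1^2=\int\rmd G/\Fbar$. Also $\II(z)=\int_0^zQ(y)\rmd y$, and
\begin{equation}\label{trunc}
\EE[Z_1;Z_1>z]=Q(z),\qquad \EE[Z_1^2;Z_1\le z]=\II(z)-zQ(z).
\end{equation}

\begin{remark}{\rm
If $G$ has a density and unbounded support, then $-zQ'(z)/Q(z)$ is the ratio of the hazard of $G$ to that of $F$ at the age $t$ with $\Fbar(t)=1/z$. If this ratio tends to $\kappa\in[0,\infty]$, Karamata's theorem gives Condition B with $\gamma=\min(\kappa,1)$.}
\end{remark}

\noindent{\it Removing the nuisance parameter.} The versions of our statistics for known $\beta_0$ are $2W_n$ and $K_n^0$, where
\[
L_n(\eps)=\sum_{i=1}^n\log(1+\eps Y_i),\quad W_n=\max_{0\le\eps\le1}L_n(\eps),\quad
K_n^0=P^*\Bigl[\sum_{i=1}^nE_iY_i\le0\Bigr].
\]

\begin{theorem}[Reduction]\label{red}
Let $G$ be arbitrary.
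\begin{enumerate}
\item[(i)] If $\EE Z_1^2<\infty$, then $D_n$ has the 50--50 limit and $K_n$ is asymptotically uniform.
\item[(ii)] If $\EE Z_1^2=\infty$, then $D_n=2W_n+o_P(1)$ and $K_n=K_n^0+o_P(1)$.
\end{enumerate}
\end{theorem}

\noindent{\it The limiting extremes.} Let $0<\gamma<1$ and $\alpha=1+\gamma$. Let $x_1>x_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with mean measure $\nu(\rmd x)=\alpha x^{-\alpha-1}\rmd x$. They will be the limits, after norming, of the values of $1/\Fbar$ at the largest censored lifetimes. Almost surely $\sum x_i^2<\infty$, and the compensated sum
\[
S=\lim_{\eta\downarrow0}\Bigl(\sum_{x_i>\eta}x_i-\int_\eta^\infty x\,\nu(\rmd x)\Bigr)
\]
exists. Define
\begin{gather}
L(\theta)=\theta S-\sum_i\bigl(\theta x_i-\log(1+\theta x_i)\bigr),\qquad W=\sup_{\theta\ge0}L(\theta),\label{LW}\\
K=P^*\Bigl[S+\sum_ix_i(E_i-1)\le0\Bigr].\label{K}
\end{gather}
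Both $W$ and $K$ depend on all the points, but their laws can be found exactly.

\begin{theorem}[The beta law]\label{thK}
The variable $K$ in \eqref{K} has the law \eqref{beta}.
\end{theorem}

\begin{theorem}[The law of the maximum]\label{thW}
The variable $D=2W$ satisfies \eqref{mgf}. It is a geometric sum as in Part 2 of Theorem \ref{main}, with absolutely continuous summands.
\end{theorem}

For arbitrary $G$ we use the following theorem of Vlassis and Thomas \cite{VT}, conjectured by Gaffke \cite{Gaffke}. If $Z_1,\dots,Z_n$ are independent and nonnegative with means at most 1, then
\begin{equation}\label{VT}
P\Bigl[P^*\Bigl[\sum_{i=1}^nE_i(Z_i-1)\le E_0\Bigr]\le a\Bigr]\le a,\quad0\le a\le1.
\end{equation}

\section{Converses and Power}\label{conv}

Condition B cannot be weakened in Part 1 of Theorem \ref{main}, and the case $\gamma=1$ is the exact range of the classical result.

\begin{theorem}\label{thconv}
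Let $G$ be arbitrary.
\begin{enumerate}
\item[(i)] $K_n$ converges in distribution if and only if Condition B holds. Thus \eqref{beta} lists all its possible limits.
\item[(ii)] $D_n$ converges to the 50--50 law if and only if $\II$ is slowly varying.
\end{enumerate}
\end{theorem}

When $0<\gamma<1$, choose $a_n$ with $nP[Z_1>a_n]\to1$. We will see that $a_n=n^{1/(1+\gamma)+o(1)}$. The smallest detectable cured proportion is of order $1/a_n$, which is far below $n^{-1/2}$, and both tests attain this order.

\begin{theorem}\label{thpow}
Assume Condition B with $0<\gamma<1$, and let $1-p=\theta_n/a_n$.
\begin{enumerate}
\item[(i)] If $\theta_n\to0$, the power minus the size tends to 0 for every sequence of tests, even if $\beta_0$ and $G$ are known.
\item[(ii)] If $\theta_n=\theta>0$, then $(D_n,K_n)$ converges to the law of $(2W,K)$ under $e^{L(\theta)}\rmd P$. For $x>0$, the tests $D_n\ge x$ and $K_n\le1-e^{-\mu(x)}$ each have limiting power at least $1-\exp(x/4-c\theta^{1+\gamma})$, where $c>0$ depends only on $\gamma$.
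\end{enumerate}
\end{theorem}

\section{Examples and Applications}\label{appl}

\subsection{Carrying out the tests}

Suppose the hazard ratio tends to $\kappa\in(0,\infty]$. Let $c_k$ be the number of censored values among the $k$ largest observations, where $k\to\infty$ and $k/n\to0$. Given the $T_i$, the indicators $\delta_i$ are independent, and $P[\delta_1=0\,|\,T_1=t]\to\kappa/(1+\kappa)$. Hence
\[
\hat\gamma=\min\bigl(1,\,c_k/(k-c_k)\bigr)
\]
is consistent for $\gamma$; compare \cite{EFG}. The test which rejects when $1-(1-K_n)^{\hat\gamma}\le a$ then has limiting size $a$. The value of $K_n$ can be found by simulating the $E_i$, without refitting the model.

For the deviance, let $0<\gamma<1$. Then $P[D>0]=\gamma/(1+\gamma)$ rather than $1/2$. Expanding \eqref{mgf} at $s=0$ shows that, given $D>0$, the mean is 1 and the variance is $(7+5\gamma)/(3+3\gamma)$. So the positive part is not $\chi_1^2$. Theorem \ref{thK}, with Lemma \ref{lc} applied to the variable in \eqref{K}, gives
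\begin{equation}\label{Dbound}
P[D\ge x]\le1-e^{-\gamma\mu(x)}.
\end{equation}
Since $\mu(2.71)\approx0.106$, the usual 5\% test is conservative for $\gamma\le0.48$. We expect this for all $\gamma<1$, but have not proved it.

\subsection{Particular distributions}

The exponential, Weibull, gamma and lognormal families satisfy Condition R on compact convex parameter sets. In (i) take $M(t)=C(1+\log^2t+t^C)$ with $C$ large. Property (ii) follows from analyticity in $t$.

\medskip\noindent{\it Exponential lifetimes and censoring.} Here $\kappa$ is the ratio of the two rates, and the censored proportion is $\kappa/(1+\kappa)$. So the 50--50 law fails exactly when this proportion is below one half, and then $P[D>0]$ equals the censored proportion. With 20\% censoring we have $\gamma=1/4$, and by \eqref{Dbound} the nominal 5\% deviance test has limiting size below $2.7\%$. The test of limiting size 5\% rejects when $K_n\le1-0.95^4\approx0.185$. It detects cured proportions of order $n^{-4/5}$.

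\medskip\noindent{\it Weibull and lognormal distributions.} The values of $\kappa$ are computed in \cite{MR}. For two Weibull laws, $\gamma=0$ if $G$ has the smaller shape parameter and $\gamma=1$ if it has the larger. Equal shapes give a constant hazard ratio, as in the exponential case. For two lognormal laws, $\gamma=\min(1,\sigma_F^2/\sigma_G^2)$.

\medskip\noindent{\it Bounded follow-up.} If $G$ has bounded support, the information is finite and $\gamma=1$.

\subsection{Comments and related literature}

The 50--50 law goes back to Chernoff \cite{Chernoff}. For cure models it is proved in \cite{ZM,MZ,VMZ}, and Theorem \ref{red}(i) is essentially that result; see \cite{MRSZ} for a recent survey. The extreme value tests in \cite{MRS,XEV} concern a different hypothesis, sufficient follow-up.

The closest work is by Battey, McCullagh and Xiang \cite{BMX}, on mixtures of two known densities whose ratio is in a stable domain of attraction of index $\alpha$. They show that the estimated mixing weight is positive with limiting probability $1-1/\alpha$, which agrees with our $P[D>0]$. For $\alpha=1$ they find the conditional limit law of the deviance. Theorem \ref{thW} supplies the whole law for $1<\alpha<2$. It applies to their mixtures too, because Section \ref{stable} uses only that the $Z_i$ are i.i.d.\ and nonnegative, with mean 1 and a regularly varying tail. Logan, Mallows, Rice and Shepp \cite{LMRS} treated the related problem for self-normalised sums.

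Athreya \cite{Athreya} and Knight \cite{Knight} showed that the bootstrap distribution of a heavy-tailed mean has a random limit of the kind in \eqref{K}. We know of no earlier evaluation of the law of the resulting $p$-value. Apart from the term $E_0$, the statistic $K_n^0$ is Gaffke's, whose efficiency for bounded data is studied in \cite{Ming}. Parts 3 and 4 of Theorem \ref{main} rest on \eqref{VT}. Parts 1 and 2 do not need it, since under Condition B the tightness of $W_n$ also follows from Section \ref{pf1}.

\section{Proofs of Theorems \ref{red}--\ref{thW}}\label{pf2}

We write $\|\cdot\|$ for the Euclidean norm of a vector indexed by $i$. Under $P^*$ the sum $\sum E_iY_i$ has a log-concave density and standard deviation $\|Y\|$. Its density is therefore at most $1/\|Y\|$ \cite[Lemma 5.5]{LV}. Also
\begin{equation}\label{LT}
\EE^*\exp\Bigl(-\eps\sum E_iY_i\Bigr)=e^{-L_n(\eps)},\quad0\le\eps<1.
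\end{equation}

\begin{lemma}\label{lc}
If $X$ has a log-concave density and $\inf_{\theta\ge0}\EE e^{-\theta X}\le e^{-x/2}$, where $x>0$, then $P[X\le0]\le1-e^{-\mu(x)}$.
\end{lemma}

\noindent{\bf Proof.} The function $h(y)=-\log P[X>y]$ is convex, and $h(X)$ is a unit exponential. The hypothesis excludes $h(0)=\infty$, and we may assume $h(0)>0$. Then $h(y)\ge h(0)+cy$ for some $c>0$ and all $y$. Thus $\EE e^{-cuX}\ge e^{uh(0)}/(1+u)$ for $u\ge0$. The infimum of the right side is 1 if $h(0)\ge1$, and is $h(0)e^{1-h(0)}$ otherwise. By \eqref{mu}, $h(0)\le\mu(x)$. \halmos

\begin{proposition}\label{known}
For every $G$,
\[
\limsup P[K_n^0\le a]\le a,\qquad\limsup P[2W_n\ge x]\le1-e^{-\mu(x)}.
\]
In particular $W_n=O_P(1)$.
\end{proposition}

\noindent{\bf Proof.} By the density bound, the inner probability in \eqref{VT} exceeds $K_n^0$ by at most $1/\|Y\|$, which tends to 0 a.s. This gives the first inequality. The second follows from the first, \eqref{LT} and Lemma \ref{lc}. \halmos

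\bigskip\noindent{\bf Proof of Theorem \ref{red}.}
Put $b=\beta-\beta_0$, $M_i=M(T_i^*)$ and $s_i=\nabla l_i(\beta_0)$. By Condition R, $\EE s_1=0$, and $\Sigma=\EE s_1s_1^{\sf T}=-\EE\nabla^2l_1(\beta_0)$ is nonsingular.

The log-likelihood ratio of one observation is at most the integrable variable ${\rm diam}(\Theta)M_i-\log\Fbar(T_i^*)$, and $(\beta_0,0)$ is identifiable. By Wald's theorem \cite[Theorem 5.14]{vdV}, the maximisers of $\ell_n$, $\ell_n(\cdot,0)$ and $L_n$ are consistent. We may therefore restrict to $|b|\le\eta_n$ and $\eps\le\eta_n$, where $\eta_n\to0$ slowly enough. All order terms below are uniform on this set.

Let
\[
z_i=\frac{Z_i}{1+\eps Y_i},\qquad w_i=\eps z_i,\qquad\Delta_i=\log\frac{\Fbar(T_i)}{\Fbar_\beta(T_i)}.
\]
Then $z_i\le2Z_i$, $0\le w_i<1$ and $|\Delta_i|\le|b|M_i$. We have
\[
\ell_n(\beta,\eps)-\ell_n(\beta_0,0)=\Lambda_n(b)+L_n(\eps)+C_n(b,\eps),
\]
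where
\begin{align*}
\Lambda_n(b)&=\sum\bigl(l_i(\beta)-l_i(\beta_0)\bigr)=b^{\sf T}\sum s_i-\tfrac n2b^{\sf T}\Sigma b+o_P(n|b|^2),\\
C_n(b,\eps)&=\sum\log(1-w_i+w_ie^{\Delta_i}).
\end{align*}
The second derivative of $\Delta\mapsto\log(1-w+we^\Delta)$ lies between 0 and $\min(1,we^{|\Delta|})$. So, by dominated convergence,
\begin{equation}\label{cross}
\Bigl|C_n-\sum w_i\Delta_i\Bigr|\le|b|^2\sum M_i^2\min(1,2\eta_nZ_ie^{M_i})=o_P(n|b|^2).
\end{equation}

For $K_n$ we note three facts. First, $\hat b=\hat\beta-\beta_0=n^{-1}\Sigma^{-1}\sum s_i+o_P(n^{-1/2})$. Second, $\max M_i=o_P(\sqrt n)$, so $\max|\Delta_i|=o_P(1)$ at $\hat\beta$. Third, the regressors sum to zero with probability tending to 1, and then $\sum R_i=\sum\hat Y_i$, where $\hat Y_i=Z_i(\hat\beta)-1=Z_ie^{\Delta_i}-1$.

\medskip\noindent(i) Put $\chi=\EE Z_1s_1=\EE Y_1s_1$. Dominated convergence, with envelopes that are multiples of $Z_1M_1$ and $Y_1^2$, gives
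\[
\sum z_i\Delta_i=-nb^{\sf T}\chi+o_P(n|b|),\qquad
L_n(\eps)=\eps\sum Y_i-\tfrac n2\eps^2\EE Y_1^2+o_P(n\eps^2).
\]
Hence the log-likelihood ratio equals
\[
\sum(b^{\sf T}s_i+\eps Y_i)-\tfrac n2\EE(b^{\sf T}s_1+\eps Y_1)^2+o_P(n|b|^2+n\eps^2).
\]
The quadratic form is positive definite by Condition R(ii), since $Y_1=-1$ when $\delta_1=1$. Let $e_i=Y_i-\chi^{\sf T}\Sigma^{-1}s_i$ and $\xi_n=\sum e_i/\|e\|$, which is asymptotically standard normal. Maximising over $b$ and $\eps\ge0$ gives $D_n=\max(\xi_n,0)^2+o_P(1)$.

The regression coefficient converges to $\Sigma^{-1}\chi$, and $\|R-e\|=o_P(\sqrt n)$. Moreover
\[
\sum R_i=\sum Y_i-n\hat b^{\sf T}\chi+o_P(\sqrt n)=\sum e_i+o_P(\sqrt n).
\]
Lindeberg's theorem under $P^*$ now gives $K_n=\Phi(-\xi_n)+o_P(1)$, with $\Phi$ the standard normal cdf.

\medskip\noindent(ii) We first show that the score for cure is asymptotically orthogonal to the other scores. For fixed $A$ and $\eps\le1/A$ we have $z_i\ge\min(Z_i,A)/2$. Also
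\[
\sum z_iM_i\le2A\sum M_i+\|z\|\Bigl(\sum M_i^21_{[Z_i>A]}\Bigr)^{1/2}.
\]
Let $n\to\infty$ and then $A\to\infty$. Since $\EE Z_1^2=\infty$, these two inequalities give in turn
\begin{equation}\label{orth}
\sqrt n=o_P(\|z\|),\qquad\sum z_iM_i=o_P(\sqrt n\,\|z\|).
\end{equation}
With \eqref{cross} this yields
\begin{equation}\label{Csmall}
|C_n|\le o_P(1)\bigl(n|b|^2+\|w\|^2\bigr).
\end{equation}

Next put $r_i=\eps Y_i/(2+\eps Y_i)$. Then
\[
2L_n(\eps/2)-L_n(\eps)=-\sum\log(1-r_i^2)\ge\|r\|^2,
\]
so $L_n(\eps)\le2W_n-\|r\|^2$. As $Y_i\ge-1$, we have $|w_i-\eps|\le2|r_i|$. Thus $\|w\|\le\eps\sqrt n+2\|r\|$, and $\eps\sqrt n=o_P(\|w\|)$ by \eqref{orth}. Since $W_n=O_P(1)$, there is a constant $c>0$ such that, with probability tending to 1,
\[
\Lambda_n+L_n\le O_P(1)-c\bigl(n|b|^2+\|w\|^2\bigr).
\]
The maxima of $\Lambda_n+L_n$ and of $\Lambda_n+L_n+C_n$ are nonnegative. By \eqref{Csmall}, at either maximiser $n|b|^2+\|w\|^2=O_P(1)$, and so $C_n=o_P(1)$. The two maxima thus differ by $o_P(1)$. The first is $\max\Lambda_n+W_n$, which proves $D_n=2W_n+o_P(1)$.

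Finally use \eqref{orth} at $\eps=0$. It gives $\|Z\|/\|Y\|\to1$ and
\[
\sum|\hat Y_i-Y_i|=O_P(n^{-1/2})\sum Z_iM_i=o_P(\|Y\|).
\]
The Gram matrix of the regressors is $n(\Sigma+o_P(1))$, so
\[
\|\hat Y-R\|=O_P(n^{-1/2})\sum(Z_i+1)M_i=o_P(\|Y\|).
\]
Thus the $P^*$-mean and standard deviation of $\sum E_i(R_i-Y_i)$ are $o_P(\|Y\|)$. The density bound for $\sum E_iY_i$ gives $K_n=K_n^0+o_P(1)$. \halmos

\bigskip\noindent{\bf Proof of Theorem \ref{thK}.}
Fix $m\ge1$ and put $I(\alpha)=\EE K^m$. The moments of \eqref{beta} determine it, so it suffices to prove
\begin{equation}\label{mom}
I(\alpha)=\frac{m!}{\alpha(\alpha+1)\cdots(\alpha+m-1)}.
\end{equation}
We express $I$ as a contour integral and derive a differential equation in $\alpha$.

\medskip\noindent{\it Step 1: an orthant probability.}
Let $X_j=S+\sum_ix_i(E_{ij}-1)$, $1\le j\le m$, with independent unit exponentials $E_{ij}$. Then $I(\alpha)=P[X_1\le0,\dots,X_m\le0]$. For ${\rm Re}\,u\ge0$ we have $\int(e^{-ux}-1+ux)\nu(\rmd x)=\alpha\Gamma(-\alpha)u^\alpha$. So, after multiplying the $X_j$ by a positive constant,
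\[
\EE e^{-\sum\lambda_jX_j}=e^{\psi(\lambda)},\qquad
\psi(\lambda)=\frac{\EE(\sum\lambda_jE_j)^\alpha}{\Gamma(\alpha+1)},\qquad{\rm Re}\,\lambda_j\ge0.
\]
For distinct positive $\lambda_j$, partial fractions express the law of $\sum\lambda_jE_j$ as a signed mixture of the laws of $\lambda_jE_1$, with weights $\lambda_j^{m-1}/\prod_{l\ne j}(\lambda_j-\lambda_l)$. By analytic continuation, for distinct $\lambda_j$ in the right half-plane,
\begin{equation}\label{rho}
\psi=\sum_{j=1}^m\rho_j,\qquad\rho_j=\frac{\lambda_j^{\alpha+m-1}}{\prod_{l\ne j}(\lambda_j-\lambda_l)}.
\end{equation}

For real $\xi\ne0$,
\[
{\rm Re}\,\psi(\rmi\xi)=\cos(\pi\alpha/2)\,\EE\Bigl|\sum\xi_jE_j\Bigr|^\alpha\Big/\Gamma(\alpha+1)<0.
\]
Since $\psi$ is continuous and homogeneous of degree $\alpha$, it follows that ${\rm Re}\,\psi(\lambda)\le C-c|\lambda|^\alpha$ on $(1+\rmi\R)^m$, locally uniformly in $\alpha\in(1,2)$. Laplace inversion of the joint cdf gives
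\begin{equation}\label{inv}
I(\alpha)=\frac1{(2\pi\rmi)^m}\int_{(1+\rmi\R)^m}e^{\psi(\lambda)}\prod_{j=1}^m\frac{\rmd\lambda_j}{\lambda_j},
\end{equation}
and we may differentiate in $\alpha$ under the integral.

As $\alpha\uparrow2$, $\psi$ tends to $\frac12(\sum\lambda_j)^2+\frac12\sum\lambda_j^2$. This is the exponent of $(N_j-N_0)_{1\le j\le m}$, for i.i.d.\ standard normals $N_0,\dots,N_m$. By symmetry,
\begin{equation}\label{end}
I(2-)=1/(m+1).
\end{equation}

\medskip\noindent{\it Step 2: a Jacobian with constant eigenvalues.}
Let $\DD_l=\lambda_l\,\partial/\partial\lambda_l$. For distinct $\lambda_j$, let $J$ be the matrix $J_{jl}=\DD_l\rho_j/\rho_j$. We find its spectrum by letting it act on values of polynomials, a device familiar from the work of Calogero \cite{Cal}. If $q$ is a polynomial of degree less than $m$, then \eqref{rho} gives
\begin{align*}
\sum_lJ_{jl}\,q(\lambda_l)
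&=(\alpha+m-1)q(\lambda_j)-\sum_{l\ne j}\frac{\lambda_jq(\lambda_j)-\lambda_lq(\lambda_l)}{\lambda_j-\lambda_l}\\
&=(\mathcal Aq)(\lambda_j),
\end{align*}
where
\[
(\mathcal Aq)(z)=(\alpha+m-1)q(z)+(zq(z))'-\sum_{l=1}^m\frac{zq(z)-\lambda_lq(\lambda_l)}{z-\lambda_l}.
\]
Now $\mathcal Az^k$ equals $(\alpha+k)z^k$ plus terms of lower degree, whose coefficients are polynomials in $\lambda$. So $J$ is similar to a triangular matrix with diagonal $\alpha,\alpha+1,\dots,\alpha+m-1$. In particular $\det J$ does not depend on $\lambda$. Also $\mathcal A^{-1}$, in the basis $1,\dots,z^{m-1}$, has entries polynomial in $\lambda$.

\medskip\noindent{\it Step 3: the derivative in $\alpha$ is a divergence.}
Let $q_0$ be the polynomial of degree less than $m$ which interpolates $\log z$ at $\lambda_1,\dots,\lambda_m$. Put $v_l=(\mathcal A^{-1}q_0)(\lambda_l)$, so that
\begin{equation}\label{Jv}
\sum_lJ_{jl}v_l=\log\lambda_j.
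\end{equation}
The divided differences of $\log z$ are averages of its derivatives over the convex hull of the nodes, divided by factorials. By Newton's interpolation formula, each $v_l$ therefore extends holomorphically to coinciding nodes. Like $\psi$, it has polynomial growth on $\{{\rm Re}\,\lambda_j\ge1/2\text{ for all }j\}$.

Since $\partial_\alpha\rho_j=\rho_j\log\lambda_j$, equation \eqref{Jv} gives
\begin{equation}\label{transport}
\sum_lv_l\DD_l\psi=\partial_\alpha\psi.
\end{equation}
Apply $\DD_k$ to \eqref{Jv} and use $\DD_kJ_{jl}=\DD_lJ_{jk}$ to get
\[
\sum_lv_l\DD_lJ_{jk}+\sum_lJ_{jl}\DD_kv_l=1_{[j=k]}.
\]
Multiply by $J^{-1}$ and take the trace. The first term becomes $\sum_lv_l\DD_l\log\det J$, which is 0. Hence
\begin{equation}\label{div}
\sum_l\DD_lv_l={\rm tr}\,J^{-1}=\sum_{k=0}^{m-1}\frac1{\alpha+k}.
\end{equation}
By \eqref{transport} and \eqref{div},
\[
\sum_l\DD_l(v_le^\psi)=\Bigl(\partial_\alpha\psi+\sum_{k=0}^{m-1}\frac1{\alpha+k}\Bigr)e^\psi,
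\]
and this extends to coinciding nodes by continuity.

Integrate this identity as in \eqref{inv}. The $l$th term on the left is absolutely integrable, by Cauchy's estimates and the decay of $e^\psi$. Its integral against $\rmd\lambda_l/\lambda_l$ is zero. Therefore
\[
I'(\alpha)+I(\alpha)\sum_{k=0}^{m-1}\frac1{\alpha+k}=0,
\]
so $\alpha(\alpha+1)\cdots(\alpha+m-1)I(\alpha)$ is constant on $(1,2)$. By \eqref{end} the constant is $m!$, which proves \eqref{mom}. \halmos

\bigskip\noindent{\bf Proof of Theorem \ref{thW}.}
Let $(A_t,B_t)_{t\ge0}$ be the L\'evy process whose value at $t=1$ is distributed as $(L(1),L'(1))$. Its jumps have the form $(\log(1+x),\,x/(1+x))$. For $s\le1$ and real $z$ we have $\EE e^{sA_t-zB_t}=e^{t\Psi(s,z)}$, where
\[
\Psi(s,z)=\int_0^\infty\bigl((1+x)^se^{-zx/(1+x)}-1-(s-z)x\bigr)\nu(\rmd x).
\]
The points $\theta x_i$ have mean measure $\theta^\alpha\nu$. So for each $\theta>0$,
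\begin{equation}\label{scale}
(L(\theta),\theta L'(\theta))\stackrel d=(A_t,B_t),\quad t=\theta^\alpha.
\end{equation}

Fix $0<s<1$. Then $q:=-\Psi(s,0)>0$, and $\EE e^{sL(\theta)}=e^{-q\theta^\alpha}\to0$ as $\theta\to\infty$. As $L$ is concave with $L(0)=0$, it tends to $-\infty$ a.s. The total decrease of $e^{sL}$ is therefore $e^{sW}$:
\[
e^{sW}=s\int_0^\infty(L'(\theta))^-e^{sL(\theta)}\rmd\theta.
\]
Taking expectations and using \eqref{scale},
\begin{equation}\label{down}
\EE e^{sW}=\frac s\alpha\int_0^\infty\EE[B_t^-e^{sA_t}]\frac{\rmd t}t
=\frac s\alpha\int_0^\infty e^{-qt}\,\EE^s[B_t^-]\frac{\rmd t}t.
\end{equation}
Here $P^s$ is the Esscher transform with density process $e^{sA_t+qt}$.

Under $P^s$, $B$ is a L\'evy process of unbounded variation with no negative jumps, and $\log\EE^se^{-zB_1}=\Psi(s,z)+q$. Let $\tau_y=\inf\{t:B_t<-y\}$. The first passage formula and Kendall's identity \cite[Chapter VII]{Bertoin} state that, for $y,t>0$,
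\[
\EE^se^{-q\tau_y}=e^{-\zeta y},\qquad
t\,P^s[\tau_y\in\rmd t]\,\rmd y=y\,P^s[-B_t\in\rmd y]\,\rmd t,
\]
where $\zeta$ is the unique positive zero of $\Psi(s,\cdot)$. The last integral in \eqref{down} is thus $\int_0^\infty e^{-\zeta y}\rmd y$, and $\EE e^{sW}=s/(\alpha\zeta)$.

For $k\ge2$ the coefficient of $(-z)^k/k!$ in $\Psi$ is the beta integral
\[
\alpha\int_0^\infty x^{k-\alpha-1}(1+x)^{s-k}\rmd x=\frac{\alpha\Gamma(k-\alpha)\Gamma(\alpha-s)}{\Gamma(k-s)}.
\]
Integration by parts gives the same right side for $k=0,1$. So $\Psi(s,z)=\Psi(s,0)\,{}_1F_1(-\alpha;-s;-z)$, which proves \eqref{mgf}.

For the geometric sum, note that $A-B$ is a subordinator without drift. Integration by parts gives $\EE B_1=\alpha\EE A_1<0$. Under $P$, the strong Markov property shows that $\sigma_y=A_{\tau_y}-B_{\tau_y}=A_{\tau_y}+y$ is a subordinator. It has no drift, because each jump of $A-B$ belongs to an excursion of $B$ above its infimum. By Wald's identity its mean is
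\[
\pi:=\EE\sigma_1=\frac{\EE A_1-\EE B_1}{-\EE B_1}=\frac\gamma{1+\gamma}.
\]
Let $\Pi$ be its L\'evy measure, and let $H$ have density $\Pi(u,\infty)/\pi$, $u>0$. We have $\EE e^{s(\sigma_1-1)}=\EE^se^{-q\tau_1}=e^{-\zeta}$, so
\[
\zeta=s-\int(e^{su}-1)\Pi(\rmd u)=s(1-\pi\EE e^{sH}).
\]
Hence $\EE e^{sW}=(1-\pi)/(1-\pi\EE e^{sH})$ for $0<s<1$. This identifies $2W$ as a sum of $N$ independent copies of $2H$. \halmos

\section{Proof of Theorem \ref{main}}\label{pf1}

If $\EE Z_1^2<\infty$, Parts 1--3 follow from Theorem \ref{red}(i). So does \eqref{worst}, because Lemma \ref{lc} for a normal variable gives $\Phi(-\sqrt x)\le1-e^{-\mu(x)}$.

Assume now that $\EE Z_1^2=\infty$. Theorem \ref{red}(ii) and Proposition \ref{known} give Part 3 and \eqref{worst}, as the bounds are continuous in $a$ and $x$. It remains to find the limits of $W_n$ and $K_n^0$ under Condition B, and to attain \eqref{worst}. When $\gamma<1$, the monotone density theorem \cite[Theorem 1.7.2]{BGT} shows that $Q$ is regularly varying with index $-\gamma$. Then \eqref{bias} and Karamata's theorem give
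\begin{equation}\label{tail}
P[Z_1>z]=\frac{Q(z)}z-\int_z^\infty\frac{Q(y)}{y^2}\rmd y=\Bigl(\frac\gamma{1+\gamma}+o(1)\Bigr)\frac{Q(z)}z.
\end{equation}

\subsection{The case $0<\gamma<1$}\label{stable}

By \eqref{tail}, the tail of $Y_1$ is regularly varying with index $-\alpha$, and $a_n=n^{1/\alpha+o(1)}$. The points $Y_i/a_n$ and their sum converge jointly to $(x_i)$ and $S$ \cite[Section 7.2]{Res}. Karamata's theorem also gives
\[
\lim_{\eta\downarrow0}\limsup_n\,na_n^{-2}\EE[Y_1^2;Y_1\le\eta a_n]=0.
\]
Let $y^{(n)}$ list the $Y_i/a_n$ in decreasing order, followed by zeros. Then $(\sum_iy_i^{(n)},y^{(n)})\Rightarrow(S,(x_i))$ in $\R\times\ell^2$. By Skorohod's representation we may take the convergence to be almost sure.

Under $P^*$, the sum $\sum y_i^{(n)}E_i$ then converges in mean square to the variable in \eqref{K}, which has a density. So $K_n^0\to K$. The function $u-\log(1+u)$ has derivative bounded by $2|u|$ on $[-1/2,\infty)$. Hence $L_n(\theta/a_n)\to L(\theta)$ locally uniformly in $\theta$. These functions are concave and $L(\theta)\to-\infty$, so $W_n\to W$. Theorems \ref{thK} and \ref{thW} finish this case.

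\subsection{The cases $\gamma=1$ and $\gamma=0$}

If $\gamma=1$, then $zQ(z)=o(\II(z))$, so by \eqref{trunc} the truncated second moment of $Z_1$ is slowly varying. Thus $Y_1$ is in the domain of attraction of the normal law. Consequently $\xi_n=\sum Y_i/\|Y\|$ is asymptotically standard normal, and $\max|Y_i|/\|Y\|\to0$ in probability. It follows that $L_n(\theta/\|Y\|)=\theta\xi_n-\theta^2/2+o_P(1)$, locally uniformly in $\theta$. By concavity $2W_n=\max(\xi_n,0)^2+o_P(1)$, and by Lindeberg's theorem $K_n^0=\Phi(-\xi_n)+o_P(1)$.

If $\gamma=0$, choose $d_n$ with $nQ(d_n)/d_n\to1$. By \eqref{trunc} and \eqref{tail},
\[
nP[Z_1>d_n]\to0,\quad\frac n{d_n^2}\EE[Y_1^2;Z_1\le d_n]\to0,\quad\frac n{d_n}\EE[Y_1;Z_1\le d_n]\to-1.
\]
So $\sum Y_i/d_n\to-1$ and $\|Y\|/d_n\to0$ in probability. Hence $P[W_n=0]\to1$, and $K_n^0\to1$ in probability by Chebyshev's inequality.

\subsection{Equality in \eqref{worst}}

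For $j\ge2$ put $t_j=(j!)^2$. Let $G$ give mass $g_j=c/j!$ to the age at which $1/\Fbar=t_j$, where $c$ is the normalising constant. Then $P[Z_1=t_j]=g_j/t_j$ and $\EE Z_1^2=\sum g_jt_j=\infty$.

Fix $x>0$ and $0<\mu<\mu(x)$, and let $j\to\infty$ with $n=\lfloor\mu t_j/g_j\rfloor$. The number of $Z_i$ equal to $t_j$ converges to a Poisson variable $N_\mu$ with mean $\mu$, and the probability of a larger value tends to 0. Since $\sum_{k>j}g_k=o(g_j)$ and $1+\sum_{k<j}g_kt_k=o(g_jt_j)$,
\[
\frac n{t_j}\EE[Y_1;Z_1<t_j]\to-\mu,\qquad\frac n{t_j^2}\EE[Y_1^2;Z_1<t_j]\to0.
\]
Therefore $L_n(\theta/t_j)\Rightarrow N_\mu\log(1+\theta)-\mu\theta$. At $\theta=1/\mu-1$ and on $[N_\mu\ge1]$, the limit is at least $\mu-1-\log\mu>x/2$. By Theorem \ref{red}(ii), $\limsup P[D_n\ge x]\ge1-e^{-\mu}$. Let $\mu\uparrow\mu(x)$. \halmos

\section{Proofs of Theorems \ref{thconv} and \ref{thpow}}\label{pf3}

\noindent{\bf Proof of Theorem \ref{thconv}.}
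Only necessity remains, and we may assume $\EE Z_1^2=\infty$. Let $S_n$ be either of the centred random walks $\sum_{i\le n}Y_i$ and $\sum_{i\le n}E_iY_i$. Put $\phi(\lambda)=\EE e^{-\lambda S_1}$ for $0<\lambda<1$, and let $\tau$ be the first $n\ge1$ with $S_n\le0$. The only negative value of $Y_i$ is $-1$. So $|S_\tau|$ is at most 1 for the first walk, and is a unit exponential for the second.

Stopping the martingale $\phi(\lambda)^{-n}e^{-\lambda S_n}$ at $\tau$ gives, as $\lambda\downarrow0$,
\[
1-\EE\phi(\lambda)^{-\tau}=\EE\bigl[\phi(\lambda)^{-\tau}(e^{\lambda|S_\tau|}-1)\bigr]\sim\lambda\,\EE|S_\tau|.
\]
Sparre Andersen's identity \cite[Section XII.7]{Feller} states that
\[
-\log(1-\EE u^\tau)=\sum_{n\ge1}\frac{u^n}nP[S_n\le0],\quad0<u<1.
\]
Fix $t>1$, apply this at $u=1/\phi(\lambda)$ and at $u=1/\phi(t\lambda)$, and subtract. We get
\begin{equation}\label{abel}
\sum_n\omega_nP[S_n\le0]\to\log t,\qquad\omega_n=\frac{\phi(\lambda)^{-n}-\phi(t\lambda)^{-n}}n.
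\end{equation}
Each weight is positive and tends to 0 with $\lambda$. Their sum is $\log\varrho(\lambda)+o(1)$, where
\[
\varrho(\lambda)=\frac{\phi(t\lambda)-1}{\phi(\lambda)-1}.
\]
Convexity gives $\varrho\ge t$. Also $\phi(\lambda)-1=\lambda^2\EE[S_1^2k(\lambda S_1)]$, where $k(x)=(e^{-x}-1+x)/x^2$ is decreasing. The negative steps contribute a convergent term to this expectation. Hence $\varrho\le t^2+o(1)$.

\medskip\noindent(i) Use the second walk. If $K_n$ converges in distribution, then $P[S_n\le0]=\EE K_n^0$ converges. By \eqref{abel} and the bounds on $\varrho$, its limit is $1/(1+\gamma)$ for some $\gamma\in[0,1]$, and $\varrho\to t^{1+\gamma}$. Using $\EE Z_1^2=\infty$ and \eqref{bias},
\[
\frac{\phi(\lambda)-1}{\lambda^2}=\EE\frac{Y_1^2}{1+\lambda Y_1}\sim\EE\frac{Z_1^2}{1+\lambda Z_1}=\int_0^\infty\frac{\rmd\II(z)}{(1+\lambda z)^2}.
\]
The last integral is thus regularly varying at 0 with index $\gamma-1$. The Tauberian theorem for Stieltjes transforms \cite[Theorem 1.7.4]{BGT} gives Condition B.

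\medskip\noindent(ii) Use the first walk, for which $W_n>0$ exactly when $S_n>0$. The 50--50 limit implies $\limsup P[S_n\le0]\le1/2$. Then \eqref{abel} and the upper bound on $\varrho$ force $\varrho\to t^2$, so $\EE[Y_1^2k(Y_1/z)]$ is slowly varying as $z\to\infty$. It is $O(\II(z))$, because $k(x)\le C\min(1,1/x)$ for $x>0$.

We have $k(x)-k(2x)\ge c/x$ for $x\ge1$. Subtracting the values at $z$ and $z/2$ therefore gives $z\EE[Y_1;Y_1>z]=o(\II(z))$. By \eqref{trunc}, $zQ(z)=o(\II(z))$. Since $\II'=Q$ a.e., $\II$ is slowly varying. \halmos

\bigskip\noindent{\bf Proof of Theorem \ref{thpow}.}
The log-likelihood ratio of the alternative to the null is $L_n(\theta_n/a_n)$. If $\theta_n\to0$, it tends to 0 in probability by Section \ref{stable}. The total variation distance then tends to 0, which proves (i).

For fixed $\theta$, Section \ref{stable} and Theorem \ref{red} give
\[
(D_n,K_n,L_n(\theta/a_n))\Rightarrow(2W,K,L(\theta))
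\]
under $H_0$. Also $\EE e^{L(\theta)}=1$, because $\Psi(1,0)=0$. Le Cam's first and third lemmas \cite[Chapter 6]{vdV} give the stated limit law, which has no mass at either critical value.

The variable in \eqref{K} is log-concave under $P^*$, with Laplace transform $e^{-L}$. By Lemma \ref{lc}, $2W\ge x$ implies $K\le1-e^{-\mu(x)}$. So for either test the limiting probability of accepting $H_0$ is at most
\[
\EE[e^{L(\theta)};L(\theta)<x/2]\le e^{x/4}\,\EE e^{L(\theta)/2}=\exp\bigl(x/4+\theta^\alpha\Psi(1/2,0)\bigr).
\]
Take $c=-\Psi(1/2,0)>0$. \halmos

\end{document}
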